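\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Exact Price of Label Corruption, One-Bit Quantization and Sparsification in Multiclass Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to learn an accurate linear classifier for an over-parametrized Gaussian mixture with many classes, when an adversary who sees the data changes a proportion $c<1/2$ of the labels of each class and the weights must be quantized or sparse. In units of the sample size needed with clean labels and real weights, the threshold is $\max\{1/\eta,\,1/(1-c)\}$, where $\eta$ is the Gaussian efficiency of the weight format ($2/\pi$ for one bit). A polynomial-time algorithm attains it, and no algorithm of any running time does better. Strongly regularized regression needs $1/(\eta(1-c)^2)$ even for random corruption. In particular, one-bit weights cost nothing once $c\ge 1-2/\pi$. For random corruption, the term $1/(1-c)$ improves to exactly $1/(1-c/2)$. Under the planted clique hypothesis, polynomial-time learners obtain none of this improvement if the classes have subpolynomial size and the data contain a slowly vanishing proportion of outliers.
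\end{abstract}

\section{Introduction}

Large models are routinely quantized and pruned before they are deployed, and they are routinely trained on labels that are partly wrong. Both practices have a cost. A theory of compression should say how large these costs must be, how they combine, and which algorithms pay no more than is necessary.

Ghane, Akhtiamov and Hassibi \cite{GAH} raised these questions for multiclass classification. They asked for the best performance of one-bit and sparse classifiers, whether it can be reached efficiently, how it depends on the number of classes, and what the best possible response to corrupted labels is. They then analyzed one family of methods, regularized linear regression on a Gaussian mixture model (GMM). Within that family they found strong ridge regularization to be best, and they observed that $\ell_\infty$ and $\ell_1$ regularization give compressed solutions that are nearly as good.

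We answer these questions over all learning algorithms, for the isotropic GMM with independent means and a growing number $k$ of classes. Let $d$ be the dimension and $\sigma^2$ the noise variance. With clean labels and real weights, the optimal error drops from one to zero when the sample size $n$ crosses
\[
n_0=\frac{2(1+\sigma^2)^2\,k\log k}{d}.
\]
A weight format enters through a single number $\eta\le1$, the fraction of the variance of a Gaussian that it can retain. The critical values of $T=n/n_0$ are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Corruption & Learner of a linear classifier & Critical $T$\\
\midrule
adversarial & unlimited computation & $\max\{1/\eta,\ 1/(1-c)\}$\\
adversarial & polynomial time & $\max\{1/\eta,\ 1/(1-c)\}$\\
random & unlimited computation & $\max\{1/\eta,\ 1/(1-c/2)\}$\\
random & polynomial time & $\max\{1/\eta,\ 1/(1-c)\}$\\
random & strongly regularized regression & $1/(\eta(1-c)^2)$\\
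\bottomrule
\end{tabular}
\end{center}

The lower bound in the fourth row uses the planted clique hypothesis and the extra assumptions of Theorem \ref{thm:hard}(i). All other entries are unconditional.

For regularized regression, the costs of corruption and compression multiply. For an optimal learner, only the larger of the two is paid. As soon as there are enough samples to overcome the adversary, there are enough to repair almost all the labels. The repaired samples then supply a surplus of signal that can be spent on compression. This gives an exact form to the observation in \cite{GAH} that compression can be nearly free.

\section{Related works}

The closest works are \cite{GAH} and its binary predecessor \cite{AGH}, from which we take the model and the questions. Sharp asymptotics for convex multiclass methods appear in \cite{TOS,Lou}. These papers keep the number of classes fixed and study particular estimators. They do not give lower bounds for arbitrary learners or allow the corruption to depend on the data.

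Without labels, \cite{Les} predicted a statistical-computational gap for mixtures with many components, and \cite{Banks} proved information-theoretic bounds by moment methods. For $d\ge n$, \cite{EGV} found the statistical threshold up to constants and the low-degree threshold up to logarithms. The effect of partial or noisy labels has been studied for block models \cite{KMS,ZMZ}, for two Gaussians \cite{LM}, and for sparse two-class mixtures \cite{Yi,AN}. We are not aware of an earlier exact threshold for multiclass learning under adaptively corrupted labels.

Several of our tools are borrowed. The algorithm enumerates a low-rank approximation in the spirit of \cite{FK} and first produces a list of candidates, as in list-decodable learning \cite{CSV}. The adversary uses the classical device of moving halfway between two hypotheses. The efficiencies $\eta$ are those of scalar quantization \cite{Max}, and the factor $2/\pi$ is familiar from clipped Hebbian weights \cite{Som}. The idea of planting one clique among leftover vertices and simulating all other clusters is due to \cite{KVWX}. The passage from graphs to Gaussian vectors follows \cite{MW,BBH,BB}. What we add to these reductions is a way to match the information in the labels up to the exact threshold.

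\section{Setup and preliminaries}

\subsection{The Gaussian mixture model with corruption}

The means $\mu_1,\dots,\mu_k$ are i.i.d.\ $\calN(0,I_d)$. Each of the $n$ training samples is an outlier with probability $\delta\ge0$, and otherwise has a uniform true class $z_i\in[k]$. The case $\delta=0$ is allowed except where stated. After dividing the inputs by $\sqrt{1+\sigma^2}$, we have
\[
x_i=\sqrt\rho\,\mu_{z_i}+\sqrt{1-\rho}\,g_i,\qquad \rho=\frac1{1+\sigma^2},\qquad g_i\sim\calN(0,I_d).
\]
An outlier has a fresh mean of its own, so it is simply $\calN(0,I_d)$. The learner sees the matrix $X$ with rows $x_i$ and the labels $y_i\in[k]$. We write
\[
C_\ell=\{i:z_i=\ell\},\qquad Y_\ell=\{i:y_i=\ell\}.
\]

Under \emph{adversarial corruption}, the labels are chosen with full knowledge of $X$, $z$ and the means, subject to $|C_\ell\setminus Y_\ell|\le c|C_\ell|$ for every $\ell$. Outliers may receive any labels.

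Under \emph{random corruption}, each label is independently resampled uniformly from $[k]$ with probability $c$, and outliers receive uniform labels. For $\delta=0$ this is the corruption of \cite{GAH}, up to replacing $c$ by $c(k-1)/k$.

\subsection{Classification error for compressed linear classifiers}

A linear classifier predicts $\arg\max_\ell\ip{w_\ell}{x}$, with ties going to the smallest index. The error $P_e$ is the probability of misclassifying a fresh sample of a uniform class, averaged over all randomness.

Let $\xi\sim\calN(0,1)$. We consider three \emph{formats}, each with an \emph{efficiency} $\eta$.
\begin{itemize}
\item Unconstrained weights: $\eta=1$.
\item Each $w_\ell$ takes at most $q$ distinct values: $\eta=1-\min_{v\in\R^q}\E\min_i(\xi-v_i)^2$. For $q=2$ this is $2/\pi$.
\item Each $w_\ell$ has at most $sd$ nonzero entries: $\eta=\E[\xi^2;|\xi|>\theta]$, where $\PP(|\xi|>\theta)=s$.
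\end{itemize}
Here $q\ge2$ and $s\in(0,1)$ are fixed. In the two compressed formats we require finite precision: after a common rescaling, the weights are integers of at most $\log^2k$ bits.

A \emph{rule} $Q:\R\to\R$ is the identity, or a step function with finitely many steps, integer values and $\E\xi Q(\xi)>0$. It acts on vectors coordinatewise. Put $\eta_Q=(\E\xi Q(\xi))^2/\E Q(\xi)^2$. Each format has rules with $\eta_Q$ arbitrarily close to $\eta$. They are obtained by rounding a large multiple of the optimal quantizer, or of a clipped hard threshold at a level slightly above $\theta$. For one bit, $Q=\mathrm{sign}$ attains $\eta$.

\subsection{The planted clique hypothesis}

Plant a clique on $\lfloor N^\zeta\rfloor$ random vertices of $G(N,1/2)$. The hypothesis is that, for some $\zeta\in(0,1/2)$, every randomized polynomial-time algorithm finds a clique of size at least $3\log_2N$ with probability $o(1)$. As is customary \cite{BBH}, algorithms may sample Gaussians and perform linear algebra over the reals, and the model parameters are efficiently computable functions of $k$. Only Theorem \ref{thm:hard} uses this hypothesis.

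\subsection{Overview of approach}

Let $m=n/k$ and $\tau=\rho\sqrt d$, so that
\begin{equation}\label{eq:tau}
\tau^2m=2T\log k .
\end{equation}
The quantities $K_{ij}=\ip{x_i}{x_j}/\sqrt d$ behave like independent Gaussians of unit variance, with mean $\tau$ inside a class and mean zero otherwise.

Keep a fraction $b$ of a class and replace the rest by other samples. There are about $k^{(1-b)m}$ ways of doing so, and each looks like a class with probability about $k^{-T(1-b^2)m/2}$. Such counterfeit classes therefore exist when
\[
T<\frac{2}{1+b}.
\]
Random labels pin down a fraction $b=1-c$ of each class, which gives $1/(1-c/2)$. An adversary can place the labels halfway between the true classes and counterfeit ones with $b=1-2c$, which gives $1/(1-c)$.

Above this threshold, the adversary may still promote some counterfeits with smaller $b$. Each of them uses up more than $cm$ corrupted labels. This is what allows a linear program to discard them.

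\section{Main Results}

\subsection{Assumptions and notation}

All limits are taken as $k\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$. The learner knows the model parameters.
\begin{enumerate}[label=(A\arabic*)]
\item The rate $c\in(0,1/2)$ is fixed, and $\delta\to0$.
\item We have $m\ge\log^3k$ and $n\le d\le k^{O(1)}$.
\item The ratio $T=n/n_0\in(0,\infty)$ is fixed.
\end{enumerate}

\subsection{The optimal compressed classifier}

\begin{theorem}[Adversarial corruption]\label{thm:adv}
Assume (A1)--(A3), and fix a format of efficiency $\eta$.
\begin{enumerate}[label=(\roman*)]
\item If $T>\max\{1/\eta,1/(1-c)\}$, a polynomial-time learner outputs a linear classifier in this format with $P_e\to0$, uniformly over adversaries.
\item If $T<1/(1-c)$, there is an adversary against which every learner of linear classifiers has $P_e\ge1/2-o(1)$.
\item If $T<1/\eta$, every learner with output in this format has $P_e\to1$, even if it is given the true classes of the training samples.
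\end{enumerate}
\end{theorem}

\begin{corollary}
Under adversarial corruption, a format has the same sample threshold as unconstrained weights if and only if $c\ge1-\eta$.
\end{corollary}

We next compare this with the method of \cite{GAH}. As the regularization parameter grows, the rescaled ridge solution tends to $\sum_{i\in Y_\ell}x_i$. The $\ell_\infty$-regularized solution, just before it vanishes, is a multiple of the sign of this vector. Up to normalization, the following theorem covers both.

\begin{theorem}[Strong regularization]\label{thm:reg}
Assume (A1)--(A3) and random corruption. Let $Q$ be a rule with $\E Q(\xi)=0$, and let $w_\ell=Q(|Y_\ell|^{-1/2}\sum_{i\in Y_\ell}x_i)$. Then $P_e\to0$ if $\eta_Q(1-c)^2T>1$, and $P_e\to1$ if $\eta_Q(1-c)^2T<1$.
\end{theorem}

\subsection{Random corruption and a computational gap}

With unlimited computation, random corruption is strictly cheaper than adversarial corruption.

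\begin{theorem}[Random corruption]\label{thm:rand}
Assume (A1)--(A3) and random corruption. If $T>\max\{1/\eta,1/(1-c/2)\}$, some learner outputs a linear classifier in the given format with $P_e\to0$. If $T<1/(1-c/2)$, every learner has $P_e\to1$, whether or not its classifier is linear.
\end{theorem}

Efficient learners cannot collect this gain.

\begin{theorem}[Polynomial time]\label{thm:hard}
Assume (A1)--(A3), random corruption, $m=k^{o(1)}$ and the planted clique hypothesis. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $\delta=k^{-o(1)}$ and $T<1/(1-c)$, or
\item $T<1/(1-c/2)^2$, with $\delta=0$ allowed.
\end{enumerate}
Then every learner that trains and predicts in polynomial time has $P_e\to1$.
\end{theorem}

Random corruption w.h.p.\ respects any adversarial budget $c'>c$. Hence Theorem \ref{thm:adv}(i) matches part (i), including the constant. Part (ii) shows that a gap remains without outliers, for every $c>0$.

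\section{Numerical Values}

The table evaluates the asymptotic formulas for some common formats.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Format & 1 bit & 3 levels & 2 bits & 3 bits & $s=1/4$ & $s=1/2$\\
\midrule
Efficiency $\eta$ & 0.637 & 0.810 & 0.883 & 0.965 & 0.724 & 0.929\\
Free for $c$ above & 0.363 & 0.190 & 0.117 & 0.035 & 0.276 & 0.071\\
\bottomrule
\end{tabular}
\end{center}
At $c=0.4$ with random corruption, strong ridge regression needs $T=2.78$ and its sign needs $T=4.36$. Our one-bit classifier needs only $T=1.67$, even against an adversary.

\section{Conclusion}

For many-class Gaussian mixtures we have found the exact sample cost of adversarial label corruption combined with quantization or sparsity, and an efficient learner that attains it. Several questions remain open. For random corruption without outliers, we only locate the polynomial-time threshold between $(1-c/2)^{-2}$ and $(1-c)^{-1}$, and the reduction requires $m=k^{o(1)}$. Theorem \ref{thm:adv}(ii) uses the convexity of the decision regions, so it leaves open what nonlinear classifiers can do against an adversary. We have not treated fixed $k$, correlated means or anisotropic noise.

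\appendix

\section{Auxiliary Lemmas}

By (A2) and \eqref{eq:tau}, we have $\log n=O(\log k)$, $\tau=O(1/\log k)$ and $\rho m=O(\sqrt{\log k/k})$. By Chernoff's bound, all classes have size $(1+o(1))m$ with probability $1-k^{-\omega(1)}$. In this section we condition on such a $z$. Whenever a hypothesis and a conclusion both contain $o(\cdot)$, we mean that for each deterministic rate in the hypothesis there is one in the conclusion.

We identify a graph on $[n]$ with its edge set and with its adjacency matrix. Let $A$ join the pairs of samples in the same class. The columns of $X$ are i.i.d.\ $\calN(0,\Sigma)$ with $\Sigma=I+\rho A$. Set $K_{ii}=0$ and $K(F)=\sum_{ij\in F}K_{ij}$. For a set $S$, let $K(S)$ be the sum over unordered pairs in $S$, and let $K_S$ be the principal submatrix.

\begin{lemma}\label{lem:gram}
\begin{enumerate}[label=(\alph*)]
\item If $F$ has degrees at most $4m$ and $|t|\le\tau\log k$, then
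\[
\log\E e^{tK(F)}=t\tau|F\cap A|+(1+o(1))t^2|F|/2 .
\]
\item Let $N\in\{m,n\}$ and $0\le f\le4N$. Let $\mathcal F$ be a fixed family of at most $k^{f+o(N)}$ graphs, each with at most $4N$ non-isolated vertices and degrees at most $4m$. With probability at least $1-e^{-m}$, every $F\in\mathcal F$ satisfies
\[
\big|K(F)-\tau|F\cap A|\big|\le\sqrt{2|F|f\log k}+o(\tau mN).
\]
\item W.h.p., $\|X_SX_S^T/d-I\|=o(1)$ for all $|S|\le4m$.
\item Let $H=\log^{1/10}k$. W.h.p., for all $|Y|\le Hm$, we have $\|K_Y\|=O(\sqrt H\tau m)$, and $K_Y$ has $O(H^3)$ eigenvalues of modulus above $\tau m/H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The left side equals $-\frac d2\log\det(I-M)$ with $M=t\Sigma^{1/2}F\Sigma^{1/2}/\sqrt d$. Since $\|M\|=O(\rho m\log k)=o(1)$, this is $\frac d2\operatorname{tr}M+(1+o(1))\frac d4\|M\|_F^2$, which is the stated expression.

(b) Put $u=\log|\mathcal F|+2N$ and $v=|F|+mN/\log k$. Apply (a) with $t=\pm\sqrt{2u/v}=O(\tau\sqrt{\log k})$. The deviation exceeds $(1+o(1))\sqrt{2uv}$ with probability at most $2e^{-u}$. Take a union bound.

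(c) Write $X_S=\Sigma_S^{1/2}G$ with $G$ standard Gaussian. The singular values of $G$ lie within $\sqrt{|S|}+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$. Take $u^2$ to be a large multiple of $m\log k=o(d)$ and use a union bound.

(d) Write $X_Y=\Sigma_Y^{1/2}G$. With probability at least $1/2$, all singular values of $G$ lie within $3\sqrt{Hm}$ of $\sqrt d$. By Gaussian concentration and a union bound, w.h.p.\ for all $Y$ we have $G=G_0+G_1$, where $G_0$ has this property and $\|G_1\|_F^2=O(Hm\log k)$. Now
\[
(X_YX_Y^T-dI)/\sqrt d=\Sigma_Y^{1/2}(GG^T-dI)\Sigma_Y^{1/2}/\sqrt d+\tau A_Y ,
\]
and the diagonal entries on the left are w.h.p.\ $O(\sqrt{\log k})$. Hence $K_Y=E+M$, where $\|E\|=O(\sqrt{Hm})=o(\tau m/H)$ and $\|M\|_F^2=O(Hm\log k)=O(H\tau^2m^2)$. Weyl's inequality finishes the proof.
\end{proof}

Since $m\ge\log^3k$, part (b) can be applied to polynomially many families at once. We will often use the count $\binom nf\le k^fe^m$.

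\begin{lemma}\label{lem:avg}
Fix a rule $Q$. Put $w_S=Q(|S|^{-1/2}\sum_{i\in S}x_i)$, $w_\emptyset=0$ and $\bar w_S=w_S/\sqrt{d\,\E Q(\xi)^2}$. W.h.p., uniformly over $\ell$ and $1\le|S|\le2m$,
\[
\|\bar w_S\|=1+o(1),\qquad
\ip{\bar w_S}{\sqrt\rho\mu_\ell}=\sqrt{\eta_Q}\,\tau\frac{|S\cap C_\ell|}{\sqrt{|S|}}+o(\sqrt{\log k}),
\]
and the fraction of nonzero entries of $w_S$ is $\PP(Q(\xi)\ne0)+o(1)$. If $\E Q(\xi)=0$, then also $\ip{\bar w_S}{\bar w_{S'}}=o(1)$ for disjoint $S,S'$ of size at most $2m$.

Consequently, suppose that $\eta_QT>1$ and that $S_1,\dots,S_k$ are disjoint, possibly data-dependent sets of size at most $2m$. If w.h.p.\ $|S_\ell\triangle C_\ell|=o(m)$ for all but $o(k)$ classes, then the classifier $(w_{S_\ell})$ has $P_e\to0$.
\end{lemma}

\begin{proof}
Before normalization, each quantity is a sum of $d$ i.i.d.\ subexponential terms. By Bernstein's inequality and a union bound over $n^{O(m)}$ choices, all these sums are within $O(\sqrt{dm\log k})$ of their means. After normalization the errors are $o(1)$, since $m\log k=o(d)$ and $\rho m\log k=o(1)$.

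A coordinate of $|S|^{-1/2}\sum_Sx_i$ is Gaussian with variance $1+O(\rho m)$. Its covariance with the same coordinate of $\mu_\ell$ is $\sqrt\rho\,|S\cap C_\ell|/\sqrt{|S|}$. Its covariance with the corresponding coordinate for a disjoint set is $O(\rho m)$. Gaussian regression gives the stated means.

For the last claim, take a test point from a class with $|S_\ell\triangle C_\ell|=o(m)$. Its own normalized score is $(1+o(1))\sqrt{2\eta_QT\log k}$ w.h.p. Every other score has mean at most $\tau\sqrt{|S_j\cap C_\ell|}+o(\sqrt{\log k})=o(\sqrt{\log k})$ and variance at most $1+o(1)$. Their maximum is w.h.p.\ at most $(1+o(1))\sqrt{2\log k}$.
\end{proof}

The lower bounds use the law of a fresh sample given $j\le2m$ samples of its class. This law is $\calN(\nu,vI)$, where
\begin{equation}\label{eq:pred}
\nu=\frac{\rho\sum_ix_i}{1+(j-1)\rho},\qquad 1-v=\frac{j\rho^2}{1+(j-1)\rho}=(1+o(1))\frac{\tau^2j}d .
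\end{equation}
Unconditionally, $\nu\sim\calN(0,(1-v)I)$. Replacing $v$ by $1$ in the predictive law costs $O(\log k/\sqrt d)$ in total variation. Below, $g$ denotes a standard Gaussian vector.

\begin{lemma}\label{lem:com}
Let $\eps\in(0,1)$. If $R_1,\dots,R_k\subset\R^d$ are disjoint and $\|\nu_\ell\|^2\le2(1-\eps)\log k$ for all $\ell$, then $\frac1k\sum_\ell\PP(g+\nu_\ell\in R_\ell)\le2k^{-\eps^2/16}$.
\end{lemma}

\begin{proof}
Under $\calN(\nu_\ell,I)$, the likelihood ratio to $\calN(0,I)$ exceeds $k^{1-\eps/2}$ with probability at most $k^{-\eps^2/16}$. So the $\ell$-th probability is at most $k^{-\eps^2/16}+k^{1-\eps/2}\PP(g\in R_\ell)$. Sum over $\ell$.
\end{proof}

\section{Proof of Theorem \ref{thm:adv}(i)}

Put $p=1-c$, so that $pT>1$. For $\kappa\in(1,\sqrt{pT})$, define
\[
\Gamma_\kappa(S)=\Big\{i\in[n]:\ \sum_{j\in S}K_{ij}\ge\kappa\sqrt{2|S|\log k}\Big\}.
\]
The events in the next two lemmas do not involve the labels, so they hold against every adversary.

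\subsection{Two properties of the data}

\begin{lemma}\label{lem:expand}
Fix $\kappa\in(1,\sqrt{pT})$. W.h.p., for all $\ell$ and all $S$ with $|S\cap C_\ell|\ge(p-o(1))m$ and $|S\setminus C_\ell|=o(m)$, we have $|\Gamma_\kappa(S)\triangle C_\ell|=o(m)$.
\end{lemma}

\begin{proof}
There are $k^{o(m)}$ such sets $S$. Fix a small $\eps>0$ and consider sets $U$ of size $\lceil\eps m\rceil$. If $U$ is disjoint from $C_\ell\cup S$, Lemma \ref{lem:gram}(b) with $f=|U|$ gives
\[
\sum_{i\in U,\,j\in S}K_{ij}\le|U|\sqrt{2|S|\log k}+o(\tau m^2).
\]
So $U\not\subset\Gamma_\kappa(S)$.

If $U\subset C_\ell$, apply the same lemma with $f=0$, treating the doubly counted pairs in $U\cap S$ as a second graph. The sum is then $\tau|U||S|+o(\tau m^2)$. Since $\tau|S|\ge(\sqrt{pT}-o(1))\sqrt{2|S|\log k}$, the set $U$ meets $\Gamma_\kappa(S)$. As $\eps$ is arbitrary, the claim follows.
\end{proof}

A \emph{cell} of a set $S$ is an intersection $S\cap C_j$. We call it \emph{large} if it has at least $m/\log k$ elements.

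\begin{lemma}\label{lem:dich}
Let $b_*=\max\{2/T-1,0\}$. W.h.p., for every $S$ with $|S|=(1+o(1))m$ and $K(S)\ge(1-o(1))\tau m^2/2$, the largest cell has size either at least $(1-o(1))m$ or at most $(b_*+o(1))m$.
\end{lemma}

\begin{proof}
Let $\beta m$ be the size of the largest cell, and $bm$ the total size of the large cells. Let $B$ join the pairs inside each large cell, and put $\omega=2|B|/m^2$. Then $\omega\le b\beta$ and $\beta\le b+o(1)$.

There are at most $2\log k$ large cells, so they can be chosen in $k^{O(\log k)}(\log k)^{O(m)}=k^{o(m)}$ ways. Thus $K(B)=\tau|B|+o(\tau m^2)$. Let $F$ consist of the other pairs in $S$. Then $|F|=(1-\omega+o(1))m^2/2$ and $|F\cap A|=o(m^2)$. Apply Lemma \ref{lem:gram}(b) to $F$ with $f=|S|-bm$, and use \eqref{eq:tau}. Every limit point of $(b,\beta,\omega)$ satisfies
\[
\frac{1-\omega}2\le\sqrt{\frac{(1-\omega)(1-b)}{2T}},\qquad\text{and hence}\qquad T(1-b\beta)\le2(1-b).
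\]
If $b=1$, this forces $\beta=1$. Otherwise $\beta\le b$ gives $T(1+b)\le2$, so $\beta\le b_*$.
\end{proof}

\subsection{The algorithm}

Fix $\kappa\in(1,\sqrt{pT})$ and a rule $Q$ for the format with $\eta_QT>1$.

\emph{Step 1 (candidates).} For each label $\ell$ with $|Y_\ell|\le Hm$, let $V_\ell$ be the span of the eigenvectors of $K_{Y_\ell}$ whose eigenvalues have modulus above $\tau m/H$. Take a $(\sqrt m/H^2)$-net of the ball of radius $\sqrt{2m}$ in $V_\ell$. For each net point $u$ and each integer $1\le j\le2m$, form
\[
S(u,j)=\{i\in Y_\ell:(K_{Y_\ell}u)_i\ge\kappa\sqrt{2j\log k}\},
\]
and declare $\Gamma_\kappa(S(u,j))$ a candidate for $\ell$.

\emph{Step 2 (selection).} Call a candidate $S$ for $\ell$ $\eps$-admissible if
\[
\big||S|-m\big|\le\eps m,\qquad |S\cap Y_\ell|\ge(p-\eps)m,\qquad K(S)\ge(1-\eps)\tau m^2/2 .
\]
Look for weights $t_{\ell,S}\ge0$ on the $\eps$-admissible candidates such that
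\[
\sum_St_{\ell,S}\le1\ \ \text{for all }\ell,\qquad
\sum_{\ell,S}t_{\ell,S}\ge(1-\eps)k,\qquad
\sum_i\Big(\sum_{\ell}\sum_{S\ni i}t_{\ell,S}-1\Big)_+\le\eps n .
\]
This is a linear program. Use the smallest $\eps\in\{1,1/2,\dots,1/k\}$ for which it is feasible.

\emph{Step 3 (compression).} Assign each $i$ to the label maximizing $\sum_{S\ni i}t_{\ell,S}$. Let $S_\ell$ be the set assigned to $\ell$, truncated to $2m$ elements. Output $w_\ell=w_{S_\ell}$.

By Lemma \ref{lem:gram}(d), a cubic grid gives a net with $H^{O(H^3)}=k^{o(1)}$ points, so the running time is polynomial. If a net would be larger than this, or the output violates the format, we return zero weights. This has probability $o(1)$.

\subsection{Analysis}

\emph{The true classes are among the candidates.} All but $k/H$ labels have $|Y_\ell|\le Hm$. For such a label, put $G=Y_\ell\cap C_\ell$, and let $u$ be the net point nearest to the projection of $\mathbf 1_G$ onto $V_\ell$. Then
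\[
\|K_{Y_\ell}(\mathbf 1_G-u)\|\le\frac{\tau m}H\sqrt{2m}+O(\sqrt H\tau m)\frac{\sqrt m}{H^2}=o(\tau m^{3/2}).
\]
So all but $o(m)$ coordinates of this vector are $o(\tau m)$. Choose $1<\kappa_-<\kappa<\kappa_+<\sqrt{pT}$. Up to $o(m)$ elements, $S(u,|G|)$ lies between $\Gamma_{\kappa_+}(G)\cap Y_\ell$ and $\Gamma_{\kappa_-}(G)\cap Y_\ell$. Lemma \ref{lem:expand} gives $|S(u,|G|)\triangle G|=o(m)$.

A second application of that lemma shows that the resulting candidate is within $o(m)$ of $C_\ell$. It is $o(1)$-admissible by Lemma \ref{lem:gram}(b) with $f=0$. Giving these candidates weight one shows that Step 2 selects $\eps=o(1)$.

\emph{The linear program discards the others.} Let $M$ be the set of mislabeled samples, outliers included. Consider an admissible candidate $S$ for $\ell$, and apply Lemma \ref{lem:dich}.

If $S$ is within $o(m)$ of some $C_j$, then $j=\ell$, because $|S\cap Y_\ell|\ge(p-o(1))m$ and $p>c$. We then call $S$ true. Otherwise $|S\cap C_\ell|\le(b_*+o(1))m$, so $S$ contains at least $(p-b_*-o(1))m$ elements of $M$.

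Let $t_\ell$ be the total weight of the true candidates for $\ell$. Counting with weights how often the elements of $M$ are covered, we obtain
\[
\sum_\ell t_\ell|M\cap C_\ell|+(p-b_*)m\sum_\ell(1-t_\ell)\le\sum_\ell|M\cap C_\ell|+o(n).
\]
Since $|M\cap C_\ell|\le(c+o(1))m$, this gives
\[
(p-b_*-c)\sum_\ell(1-t_\ell)\le o(k).
\]
The conditions $T>1/(1-c)$ and $c<1/2$ say exactly that $b_*<1-2c=p-c$. Hence $\sum_\ell(1-t_\ell)=o(k)$.

It follows that all but $o(n)$ samples have weight $1-o(1)$ on their true class and $o(1)$ on the others. Thus $|S_\ell\triangle C_\ell|=o(m)$ for all but $o(k)$ classes, and Lemma \ref{lem:avg} completes the proof. \qed

\section{Proof of Theorem \ref{thm:adv}(ii)}

\subsection{A posterior sample is far from the truth}

\begin{lemma}\label{lem:post}
Fix $b\in(0,1)$ with $T(1+b)<2$. Suppose we are told which samples are outliers, and the classes of some \emph{anchors}, $(b+o(1))m$ from each class. Suppose the other $n_1=(1-b+o(1))n$ samples, called \emph{free}, have i.i.d.\ uniform classes. Draw $z'$ from the posterior of $z$ given this information and $X$. Then w.h.p.\ $z'$ agrees with $z$ on only $o(n)$ free samples.
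\end{lemma}

\begin{proof}
Both $z$ and $z'$ follow the prior. We may therefore restrict to assignments with $(1-b+o(1))m$ free samples in each class. Let $A'$ be the graph of $z'$, and let $A_0\subset A\cap A'$ join anchors of the same class.

For a disjoint union $F$ of cliques of size at most $2m$, let $L_F$ be the likelihood ratio of $\calN(0,I+\rho F)^{\otimes d}$ to the standard Gaussian law. Then
\[
\log L_F=\tau K(F)-\frac{\rho^2}2\operatorname{tr}\big(F^2(I+\rho F)^{-1}XX^T\big)-\frac d2\log\det(I+\rho F).
\]
The matrix $F^2(I+\rho F)^{-1}$ is positive semidefinite and block diagonal. By Lemma \ref{lem:gram}(c), the second term is $-(1+o(1))\tau^2|F|$. The third is $(1+o(1))\tau^2|F|/2$. So, uniformly,
\[
\log L_F=\Lambda(F)+o(n\log k),\qquad \Lambda(F):=\tau K(F)-\tau^2|F|/2 .
\]
The posterior mass of $z'$ is $k^{-n_1}L_{A'}/Z$, where $Z$ is the density of $X$ relative to the standard Gaussian law. Since $Z/L_{A_0}$ is a likelihood ratio evaluated under its numerator, $\PP(Z<e^{-n}L_{A_0})\le e^{-n}$. Thus w.h.p.\ the mass of each $z'$ is at most
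\begin{equation}\label{eq:mass}
k^{-n_1}\exp\big(\Lambda(A'\setminus A_0)+o(n\log k)\big).
\end{equation}

Let $C'_\ell$ be the classes of $z'$. The \emph{skeleton} of $z'$ is the list of large cells $C'_\ell\cap C_j$, with their indices. Each $C_j$ contains at most $2\log k$ large cells, so there are $k^{o(n)}$ skeletons. For a given skeleton, let $B\supset A_0$ join the pairs inside each large cell, and let $t$ be the number of free samples in large cells. The diagonal cells are large, so $t$ bounds the number of agreements.

Inside its cell, a free sample is joined to at most $(b+o(1))m$ anchors and $(1-b+o(1))m$ free samples. Hence $|B\setminus A_0|\le tm(1+b+o(1))/2$. By Lemma \ref{lem:gram}(b) with $N=n$ and $f=0$, for all skeletons,
\[
\Lambda(B\setminus A_0)\le\tfrac12T(1+b)\,t\log k+o(n\log k).
\]
At most $k^{n_1-t}$ assignments have a given skeleton. Each has $|(A'\setminus B)\cap A|\le nm/\log k$, so Lemma \ref{lem:gram}(a) gives $\E[e^{\Lambda(A'\setminus B)}\mid z]\le k^{o(n)}$. By Markov's inequality and a union bound, w.h.p.\ for every skeleton these exponentials sum to at most $k^{n_1-t+o(n)}$.

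By \eqref{eq:mass}, for fixed $\eps>0$ the posterior mass of $\{t\ge\eps n\}$ is at most $k^{-\eps n(1-T(1+b)/2)+o(n)}$, which tends to zero.
\end{proof}

\subsection{The adversary}

Since $T<1/(1-c)$, we can choose $b\in(1-2c,1)$ with $T(1+b)<2$. The adversary makes each non-outlier an anchor with probability $b$, and draws $z'$ as in Lemma \ref{lem:post}. It sets $y_i=z_i$ or $y_i=z'_i$ according to independent fair coins, and labels outliers uniformly. W.h.p.\ each class loses at most a fraction $(1-b)/2+o(1)<c$ of its labels. If the budget is exceeded, the adversary changes nothing. This has probability $o(1)$, and we ignore it.

The tuples $(X,y,z,z')$ and $(X,y,z',z)$ have the same law. Let $R_\ell$ be the learner's decision regions. Let $\nu_\ell$ and $\nu'_\ell$ be the vectors \eqref{eq:pred} computed from $C_\ell$ and $C'_\ell$. The labels are independent of the means given $(X,z)$, so
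\[
2(1-P_e)=\E\,\frac1k\sum_\ell\big[\PP_g(g+\nu_\ell\in R_\ell)+\PP_g(g+\nu'_\ell\in R_\ell)\big]+o(1).
\]
Put $\bar\nu_\ell=(\nu_\ell+\nu'_\ell)/2$. Since $R_\ell$ is convex, each bracket is at most $1+\PP_g(g+\bar\nu_\ell\in R_\ell)$.

By Lemma \ref{lem:post}, all but $o(k)$ classes have $|C_\ell\cap C'_\ell|=(b+o(1))m$. For these, Lemma \ref{lem:gram}(c) gives
\[
\|\bar\nu_\ell\|^2=(1+o(1))\frac{\tau^2}4\big(|C_\ell|+|C'_\ell|+2|C_\ell\cap C'_\ell|\big)=(T(1+b)+o(1))\log k .
\]
Lemma \ref{lem:com} now yields $2(1-P_e)\le1+o(1)$. \qed

\section{Proof of Theorem \ref{thm:adv}(iii)}

Reveal $z$. By \eqref{eq:pred}, we may take a test point of class $\ell$ to be $g+\nu_\ell$. Here $\nu_\ell=a_\ell u_\ell$, the $u_\ell$ are i.i.d.\ $\calN(0,I/d)$, and $a_\ell^2=(2T+o(1))\log k$. For unconstrained weights, Lemma \ref{lem:com} applies directly.

For a compressed format, choose $\eps\in(0,1/2)$ with
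\[
(\sqrt\eta+\eps)(1+3\eps)\sqrt T<1-2\eps,
\]
and put $M=\lceil k^{\eps/2}\rceil$. Let $\mathcal Q\subset\R^d$ be the cone of real vectors with at most $q$ values, or with at most $sd$ nonzero entries. Let $\mathcal G$ be the grid of mesh $1/d$ in the box of allowed weights, so that $\log|\mathcal G|=O(d\log^2k)$.

\subsection{No common shift improves the efficiency}

We claim that w.h.p.\ the following two properties hold.
\begin{enumerate}[label=(P\arabic*)]
\item $\sum_\ell\ip v{u_\ell}^2\le2\|v\|^2$ for all $v$.
\item For each $h\in\mathcal G$, at most $\sqrt M$ classes $\ell$ admit a $w\in\mathcal Q$ with $\ip{w-h}{u_\ell}>(\sqrt\eta+\eps)\|w-h\|$.
\end{enumerate}
The first holds because $k=o(d)$. For the second, let $F_h(g)=\sup_{w\in\mathcal Q,\,w\ne h}\ip{w-h}g_+/\|w-h\|$. Then
\[
F_h(g)^2\le\|g\|^2-\inf_{t\in\R,\,w\in\mathcal Q}\|g+th-w\|^2 .
\]
In the two formats, and for any constant $J$, the infimum is at least
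\[
\inf_{t,\,v\in\R^q}\sum_j\min\{J,\min_i(g_j+th_j-v_i)^2\}
\qquad\text{or}\qquad
\inf_t\sum_j\big[\min\{\theta^2,(g_j+th_j)^2\}-s\theta^2\big].
\]
In the first sum, each term has mean at least $1-\eta-o_J(1)$ as $J\to\infty$, by monotone convergence and compactness of $[-\infty,\infty]^q$. In the second, each has mean at least $1-\eta$, by Anderson's inequality.

The summands are bounded semialgebraic functions of $(g_j,h_j)$ with a fixed number of parameters, so they form a VC-subgraph class of bounded dimension. By symmetrization, the expected uniform deviation of the sum from its mean is $O(\sqrt d)$, uniformly in $h$. Hence $\E F_h\le(\sqrt\eta+o(1))\sqrt d$.

Since $F_h$ is $1$-Lipschitz, a given class violates the bound in (P2) with probability at most $e^{-\eps^2d/3}$. So (P2) fails with probability at most $|\mathcal G|(ke^{-\eps^2d/3})^{\sqrt M}=o(1)$.

The rest of the proof is deterministic given (P1) and (P2). Say that $\ell$ \emph{succeeds} if $g+\nu_\ell$ is classified as $\ell$. Suppose that some classifier in the format has accuracy at least $2\alpha$ for a fixed $\alpha>0$. Then at least $\alpha k$ classes succeed with probability at least $\alpha$. Their weights are distinct integer vectors, and we identify these classes with their weights.

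\subsection{Choosing a scale}

The \emph{spread} of a set is its root mean square distance from its centroid. From these classes, repeatedly remove a group of $M$ with the smallest spread. The spreads are nondecreasing and lie between $1/2$ and $e^{O(\log^2k)}$. So there is an $r$ such that a consecutive run of groups, containing $k^{1-o(1)}$ classes, has spreads in $[r,(1+\eps)r]$. Every $M$-subset of their union has spread at least $r$.

In each of these groups, keep the points within $(1+\eps)^2r$ of the centroid. By Markov's inequality, they are at least a fraction $\eps$ of the group. Call the resulting set $L$. Each $\ell\in L$ is within $(1+3\eps)r$ of a grid point $h_\ell$ shared by its group.

Fix $j$ and write $w_\ell-w_j=(w_\ell-h_\ell)+(h_\ell-w_j)$. In each group, (P2) controls the first part for all but $\sqrt M$ classes. By (P1), $\ip{h_\ell-w_j}{u_\ell}\le M^{-1/4}\|h_\ell-w_j\|$ for all but $2\sqrt M$ classes. Therefore, for each $j$, all but $3k/\sqrt M$ classes $\ell\in L$ satisfy
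\begin{equation}\label{eq:benefit}
\ip{w_\ell-w_j}{\nu_\ell}\le\Delta+o(1)\|w_\ell-w_j\|,\qquad\Delta:=(1-2\eps)r\sqrt{2\log k}.
\end{equation}

By Cauchy--Schwarz, at least a fraction $\alpha^2/2$ of the pairs in $L^2$ succeed together, for the same $g$, with probability at least $\alpha^2/2$. Suppose \eqref{eq:benefit} holds for such a pair in both orders. Then joint success implies $|\ip{w_\ell-w_j}g|\le\Delta+o(1)\|w_\ell-w_j\|$, and Gaussian anticoncentration gives $\|w_\ell-w_j\|\le3\Delta/\alpha^2$. So a ball of radius $O(r\sqrt{\log k})$ contains a constant fraction of $L$.

As long as some ball of half the radius contains a fraction $1/\log k$ of the current set, pass to that ball. A ball containing $M$ of our points has radius at least $r$, so this stops after $O(\log\log k)$ steps. We obtain a set $B\subset L$ of size $k^{1-o(1)}$ in a ball of some radius $R$. By the stopping rule, $B$ contains at least $\log k$ points at mutual distances at least $R/2$. Sudakov's inequality gives
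\begin{equation}\label{eq:R}
R=o(\Omega),\qquad\text{where }\ \Omega:=\E\max_{j\in B}\ip{w_j}g .
\end{equation}

\subsection{The best competitor wins}

We claim that $\Omega>(1-\eps)r\sqrt{2\log k}$. Suppose not. Let $\pi_t(j)\propto e^{t\ip{w_j}g}$ on $B$, and let $\Phi(t)=\E\log\sum_{j\in B}e^{t\ip{w_j}g}$. Gaussian integration by parts gives
\[
\Omega\ge\Phi'(t)=t\,\E\operatorname{tr}\operatorname{Cov}_{\pi_t}(w).
\]
A distribution with atoms at most $1/M$ is a mixture of uniform distributions on $M$-sets. By concavity of the variance, its covariance has trace at least $r^2$.

Let $t\le t_*:=\sqrt{2\log k}/r$, and suppose that
\begin{equation}\label{eq:boot}
\Phi(t)\ge\log|B|+(1-\eps/2)t^2r^2/2-1 .
\end{equation}
The mean of $\log\max_j\pi_t(j)$ is then
\[
t\Omega-\Phi(t)\le\Big(\frac{(1-\eps)^2}{1-\eps/2}-1+o(1)\Big)\log k\le-\eps\log k .
\]
This variable is a $2tR$-Lipschitz function of $g$, and $tR=o(\log k)$ by \eqref{eq:R}. So w.h.p.\ all atoms are at most $1/M$, and $\Phi'(t)\ge(1-o(1))tr^2$. By continuity, \eqref{eq:boot} propagates from $t=0$ to $t_*$. Then $\Omega\ge\Phi'(t_*)\ge(1-o(1))r\sqrt{2\log k}$, a contradiction. This proves the claim.

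Finally, let $j(g)$ maximize $\ip{w_j}g$ over $B$, and let $\ell$ be uniform on $B$ and independent of $g$. By \eqref{eq:R} and Gaussian concentration, $\ip{w_{j(g)}-w_\ell}g\ge(1-o(1))\Omega$ w.h.p. By \eqref{eq:benefit}, $\ip{w_\ell-w_{j(g)}}{\nu_\ell}\le\Delta+o(\Omega)$ w.h.p. The claim then shows that $\ell$ fails w.h.p. This contradicts the fact that every class in $B$ succeeds with probability at least $\alpha$. \qed

\section{Proof of Theorem \ref{thm:reg}}

W.h.p., for all $j\ne\ell$, we have $|Y_\ell|=(1+o(1))m$, $|Y_\ell\cap C_\ell|=(1-c+o(1))m$ and $|Y_\ell\cap C_j|=o(m)$. By Lemma \ref{lem:avg}, the normalized score of the correct class is $(1+o(1))\sqrt{2\eta_Q(1-c)^2T\log k}$. The other scores are Gaussian, with means $o(\sqrt{\log k})$, variances $1+o(1)$ and correlations $o(1)$. By a union bound, the Sudakov--Fernique inequality and concentration, their maximum is $(1+o(1))\sqrt{2\log k}$ w.h.p. \qed

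\section{Proof of Theorem \ref{thm:rand}}

\emph{Lower bound.} Reveal the outliers and the samples whose labels were not resampled. The latter are anchors with $b=1-c$, and the other labels carry no information. Add the test point as one more free sample.

Suppose a learner has accuracy $\alpha$. By exchangeability, the posterior $\pi_i$ of the class of a uniformly chosen free sample satisfies $\E\max_\ell\pi_i(\ell)\ge\alpha$. A posterior draw agrees with the truth at $i$ with probability $\E\sum_\ell\pi_i(\ell)^2\ge\alpha^2$. If $T(2-c)<2$, Lemma \ref{lem:post} gives $\alpha\to0$.

\emph{Upper bound.} Put $\eps=2\delta+1/\sqrt{\log k}$. Maximize $\sum_\ell K(S_\ell)$ over disjoint sets with $||S_\ell|-m|\le\eps m$ and $|S_\ell\setminus Y_\ell|\le(c+\eps)m$. The true classes are feasible w.h.p., so the maximum is at least $(1-o(1))\tau nm/2$. Given $z$, the labels are independent of $X$, so we may condition on them in Lemma \ref{lem:gram}.

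For a feasible tuple, let $b_\ell m$ be the total size of the large cells of $S_\ell$. Let $B$ join the pairs inside each large cell, and put $\omega=2|B|/(nm)\le\frac1k\sum_\ell b_\ell^2$. Let $f$ count the samples that lie in some $S_\ell\setminus Y_\ell$ but in no large cell.

There are $k^{o(n)}$ skeletons, and at most $k^{f+o(n)}$ tuples with a given $f$. Apply Lemma \ref{lem:gram}(b) with $N=n$ to $B$ and to the remaining pairs, as in Lemma \ref{lem:dich}. For the maximizer this gives
\[
\frac{T(1-\omega)}2\le\frac fn+o(1)\le\frac1k\sum_\ell\min\{1-b_\ell,c\}+o(1)\le\frac{1-\omega}{2-c}+o(1).
\]
The last step uses $\min\{1-b,c\}\le(1-b^2)/(2-c)$ for $b\in[0,1]$, which is checked separately for $b\ge1-c$ and $b\le1-c$.

Since $T>2/(2-c)$, we get $\omega\to1$. So all but $o(k)$ of the sets $S_\ell$ are within $o(m)$ of a class. That class is $C_\ell$, because $|Y_\ell\cap C_j|=o(m)$ for $j\ne\ell$. Lemma \ref{lem:avg} finishes the proof. \qed

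\section{Proof of Theorem \ref{thm:hard}}

Put $p=1-c$. Let $\beta=0$ in case (i), and $\beta=(\sqrt T-1)^2$ in case (ii). In both cases the hypothesis is equivalent to $pT+\beta<1$. Write $1-pT-\beta=4\eps$.

We will hide the relabeled samples of one class among \emph{decoys}. A decoy is an independent draw from the predictive law \eqref{eq:pred} of that class given its non-resampled samples, with a uniform label. The first lemma shows that inserting decoys is statistically invisible.

\subsection{Inserting a decoy}

\begin{lemma}\label{lem:insert}
Fix a class $\ell$ and a law $D=\calN(\nu,vI)$ with $\|\nu\|^2\le(2pT+o(1))\log k$ and $0\le1-v=O(\log k/d)$. Draw $(1-o(1))n$ labeled samples from the model, conditioned not to be in class $\ell$. Replace a uniformly chosen one by a draw from $D$ with a uniform label. This changes their joint law by $O(k^{-\gamma})$ in total variation, for some $\gamma=\gamma(T,c)>0$.
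\end{lemma}

\begin{proof}
Choose a uniform set $\mathcal I$ of $\lfloor k^{1-\eps}\rfloor$ positions. Let $\mathcal H$ consist of $\mathcal I$ and all samples outside $\mathcal I$, with their true classes. Given $\mathcal H$, each sample in $\mathcal I$ has a density $P(x,y)$ with respect to Lebesgue measure times the uniform law on labels. With $\varphi$ the standard Gaussian density,
\[
P(x,y)\ge\delta\varphi(x)+\frac c{2k}\sum_{j\ne\ell}\calN(x;\nu_j,v_jI),
\]
where $(\nu_j,v_j)$ is given by \eqref{eq:pred} from the $(1+o(1))m$ revealed samples of class $j$.

Let $x=\nu+\sqrt v\,g$ be drawn from $D$. The estimates in the next paragraph hold outside an event of probability $O(k^{-\gamma})$, for a small enough $\gamma>0$.

Both $\|g\|^2$ and $\|x\|^2$ are $d+O(d^{3/4})$. Therefore
\[
\log\frac{D(x)}{\varphi(x)}=\frac{\|\nu\|^2}2+\sqrt v\ip\nu g+o(1)\le(pT+\eps)\log k,
\qquad
\log\frac{\calN(x;\nu_j,v_jI)}{\varphi(x)}=\frac{\ip x{\nu_j}}{v_j}-(T+o(1))\log k .
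\]
Given $x$ and the class sizes, the $\ip x{\nu_j}$ are independent centered Gaussians of variance $(2T+o(1))\log k$. Their maximum is at least $(2\sqrt T-\eps/2)\log k$. Using the outlier term in case (i) and the largest mixture term in case (ii), we get $P(x,y)\ge k^{-\beta-\eps}\varphi(x)$. Hence $D/P\le J:=k^{1-2\eps}$.

Let $f=(D/P)\mathbf 1\{D/P\le J\}$, and let $f_i$ be its value at position $i\in\mathcal I$. Then
\[
\E[f_i\mid\mathcal H]\le1,\qquad \E f_i\ge1-O(k^{-\gamma}),\qquad \E[f_i^2\mid\mathcal H]\le J.
\]
Given $\mathcal H$ and their classes, two samples in $\mathcal I$ are independent unless they share a class. By Cauchy--Schwarz, the conditional covariance of $f_i$ and $f_{i'}$ is at most $J/(k-1)$. So the average $\bar f$ over $\mathcal I$ satisfies
\[
\E|\bar f-1|\le O(k^{-\gamma})+\sqrt{J/|\mathcal I|+J/(k-1)}=O(k^{-\gamma}+k^{-\eps/2}).
\]

Now weight the joint law by $f_i$. Sample $i$ then follows $D$ with a uniform label, apart from a missing mass $O(k^{-\gamma})$. Conditioning on this sample and its class affects the other samples in $\mathcal I$ only if one of them has the same class. That has probability at most $|\mathcal I|/(k-1)=O(k^{-\eps})$. So the weighted law is within $O(k^{-\gamma}+k^{-\eps})$ of the law obtained by replacing sample $i$. Average over $i\in\mathcal I$ and decrease $\gamma$ if necessary.
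\end{proof}

\subsection{From a graph to Gaussian vectors}

We use the following theorem of \cite{JL,BDER}. Let $G$ be a symmetric $N\times N$ matrix with independent centered Gaussian entries on and above the diagonal, of variance $2$ on the diagonal and $1$ off it. If $N^3/d\to0$, then $dI+\sqrt d\,G$ is within $o(1)$ in total variation of the Wishart law with $d$ degrees of freedom and identity covariance.

\begin{lemma}\label{lem:gauss}
Let $N\le k^{1/10}$ and $0\le r\le\rho$. There is an efficient randomized map with the following property for every $S\subset[N]$. Its input is $G(N,1/2)$ with a clique $A_S$ planted on $S$. Its output is within $o(1)$ in total variation of an $N\times d$ matrix with i.i.d.\ columns $\calN(0,I+rA_S)$.
\end{lemma}

\begin{proof}
Let $a=r\sqrt d=O(1/\log k)$. Replace each edge by a draw from $\calN(a,1)$. Replace each non-edge by a draw from the density proportional to $(2\varphi(t)-\varphi(t-a))_+$, obtained by rejection sampling. A pair outside the clique then becomes $\calN(0,1)$, up to an error $e^{-\Omega(1/a^2)}=k^{-\omega(1)}$. After adding an $\calN(0,2)$ diagonal, we have a matrix $Z$ within $o(1)$ of $aA_S+G$.

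Put $\Sigma=I+rA_S$. The map $G\mapsto\Sigma^{1/2}G\Sigma^{1/2}$ rescales $O(N^2)$ independent Gaussian coordinates by factors $1+O(Nr)$. It thus changes the law by $O(N^2r)=o(1)$. So $dI+\sqrt d\,Z$ is within $o(1)$ of the Wishart law with covariance $\Sigma$. Multiply the square root of its positive part by a uniform $N\times d$ matrix with orthonormal rows. Rotation invariance gives the required law.
\end{proof}

\subsection{The reduction}

Suppose that a polynomial-time learner has accuracy at least $\alpha>0$ for infinitely many $k$. Decrease $\gamma$ so that $\gamma\le\eps^2/16$. Let $N_0=\lfloor k^{\gamma/2}\rfloor$ and $\pi=\lfloor N_0^\zeta\rfloor/N_0$. Given a planted clique instance on $N_0$ vertices, choose a uniform class $\ell$ and proceed as follows.

\begin{enumerate}
\item Treat the $n$ training positions independently. With probability $(1-\delta)p/k$, a position holds a sample of class $\ell$ with label $\ell$. With probability $(1-\delta)c/(k\pi)$, it is a \emph{graph position} and has a uniform label. Otherwise it holds a labeled sample conditioned not to be in class $\ell$. Simulate all samples outside the graph positions. Compute $(\nu,v)$ by \eqref{eq:pred} from those of class $\ell$.
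\item Create $\lceil m/\pi\rceil$ test positions. Assign distinct uniform vertices to the graph and test positions. W.h.p.\ their number is $N=O(m/\pi)$, which is $o(N_0)$ because $m=k^{o(1)}$.
\item Apply Lemma \ref{lem:gauss} to the induced subgraph with $r=1-(1-\rho)/v$. Multiply each output row by $\sqrt v$, add $\nu$, and put it in its position.
\item Train the learner. Output the test vertices whose vectors it classifies as $\ell$.
\end{enumerate}

Drawing $N$ balls from a two-color urn of size $N_0$ with and without replacement gives color sequences within $O(N/N_0)$ in total variation \cite{DF}. So, up to $o(1)$, we may assume that the positions belong to the clique independently with probability $\pi$, and that Lemma \ref{lem:gauss} is exact.

The clique vectors then have the form
\[
\nu+\sqrt{v-1+\rho}\;g_0+\sqrt{1-\rho}\;g_i
\]
with a common Gaussian vector $g_0$. The sum of the first two terms has the posterior law of $\sqrt\rho\mu_\ell$ given the class-$\ell$ samples of Step 1, and we take it as the class mean. Thus the clique vectors are genuine samples of class $\ell$. They occur in the training set at the correct rate $(1-\delta)c/k$. The remaining graph and test positions hold independent decoys from $\calN(\nu,vI)$.

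The training set is therefore a genuine one in which at most $N_0$ uniformly chosen samples outside class $\ell$ have been replaced by decoys. Condition on $\ell$, its mean and all its samples. W.h.p.\ $\|\nu\|^2=(2pT+o(1))\log k$. Replacing one sample is a Markov kernel, so Lemma \ref{lem:insert} can be iterated. The replacements cost $O(N_0k^{-\gamma}+N_0^2/n)=o(1)$ in total variation, where the second term accounts for repeated positions. We may thus assume that the training set is genuine and independent of $\ell$.

With probability at least $\alpha/2$, the classifier has accuracy at least $\alpha/2$ on class $\ell$. There are $(1+o(1))m$ test vertices in the clique. On this event, w.h.p.\ at least $\alpha m/4\ge3\log_2N_0$ of them are output.

W.h.p.\ the vectors $\nu$ of all classes satisfy $\|\nu\|^2\le2(1-\eps)\log k$. On this event, average Lemma \ref{lem:com} over $\ell$. A given test decoy is classified as $\ell$ with probability $O(k^{-\gamma})$. There are at most $N_0$ test decoys, so w.h.p.\ none is output.

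The output is thus a clique of size at least $3\log_2N_0$ with probability at least $\alpha/2-o(1)$. Given $N_0$, we can try all of the polynomially many $k$ with $\lfloor k^{\gamma/2}\rfloor=N_0$ and check each output. This succeeds with probability bounded away from zero for infinitely many $N_0$, contradicting the planted clique hypothesis. \qed

\end{document}
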